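# Trust Region Policy Optimization Can Take Non-Elementary Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region policy optimization (TRPO) computes its search direction with a fixed number of conjugate gradient iterations, usually ten. We ask what stopping early can cost, and show that each omitted iteration can add an exponential to the running time. This happens with exact advantages, tabular softmax policies, and the original line search. If $m$ iterations are omitted, the number of policy updates can be an $(m-1)$-fold exponential in the square root of the horizon. The example is a three-state problem, started from the uniform policy, which the untruncated algorithm solves in two updates. A similar bound holds in a one-state problem, for most initial policies in an open set. The proofs rest on an explicit formula for the truncated direction at nearly deterministic policies.

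## 1 Introduction

The practical TRPO algorithm of Schulman et al. (2015) makes three kinds of approximation: (1) it replaces the return by a surrogate objective with a constraint on the KL divergence; (2) it estimates both from samples; and (3) it solves the resulting problem inexactly, using $k$ conjugate gradient (CG) iterations and a backtracking line search. The first two have been studied extensively. Convergence analyses usually assume the third away, or absorb it into an error term.

There are reasons to expect truncation to be harmless. One CG iteration gives the direction of the ordinary policy gradient, and running CG to completion gives the natural gradient. Each further iteration improves the solution of the quadratic subproblem, and the line search rejects any step that lowers the surrogate. Schulman et al. used $k=10$ and saw no benefit from larger values. One might therefore guess that the worst case of TRPO lies between those of the natural gradient and ordinary gradient methods.

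We show that it is far worse than the known lower bounds for either. For any fixed $k\ge3$, no tower of exponentials of fixed height, in the horizon and the numbers of states and actions, bounds the number of updates that TRPO needs.

We first state the lower bounds and describe the instances. We then identify the cause. Near a deterministic policy, truncated CG applies the natural gradient to the few most likely actions, and an ordinary gradient with the wrong baseline to all the others. This can keep the best action out of view while the KL normalization exponentiates the logits at every update.

## 2 Preliminaries

Consider a finite Markov decision process (MDP) with rewards $r(s,a)\in[-1,1]$ and discount $\gamma$. Write $\eta(\pi)$ for the expected discounted return, $\eta^*$ for its maximum, $Q_\pi$ and $A_\pi$ for the action-value and advantage functions, and $\rho_\pi$ for the unnormalized discounted visitation frequencies. The surrogate objective and the average KL divergence are

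$$
L_\pi(\pi')=\eta(\pi)+\sum_s\rho_\pi(s)\sum_a\pi'(a|s)A_\pi(s,a),
$$

$$
\overline D_{\rm KL}(\pi,\pi')=(1-\gamma)\sum_s\rho_\pi(s)\,D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).
$$

We use tabular softmax policies, $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$. The Fisher matrix $F$ is the Hessian of $\overline D_{\rm KL}$. It is block diagonal, with blocks

$$
(1-\gamma)\rho_\pi(s)\big(\operatorname{diag}\pi_s-\pi_s\pi_s^{\top}\big),\qquad \pi_s=\pi(\cdot|s).
$$

The gradient of $L$ is $FQ/(1-\gamma)$, where $Q$ is the vector of action values.

Fix a radius $\delta>0$ and a backtracking factor $\kappa\in(0,1)$. We write **TRPO($k$)** for the procedure in Appendix C of Schulman et al. (2015), run with exact expectations and exact arithmetic. Each update has three steps.

1. Run $k$ CG iterations on $Fx=FQ$, starting from zero. By the variational property of CG (Hestenes & Stiefel, 1952), the result is
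$$
x=\arg\min\big\{(x-Q)^\top F(x-Q)\;:\;x\in\operatorname{span}(FQ,\dots,F^kQ)\big\}.\tag{1}
$$
2. Set $\beta=\sqrt{2\delta/x^\top Fx}$.
3. Examine the *trials* $\theta+\tau x$ for $\tau=\beta,\kappa\beta,\kappa^2\beta,\dots$. Accept the first that increases $L$ and satisfies $\overline D_{\rm KL}\le\delta$.

Dropping the factor $1/(1-\gamma)$ from the gradient does not change $\beta x$. If $k$ is at least the number of distinct nonzero eigenvalues of $F$, then $x$ is the natural gradient, which equals $Q$ up to a constant in each state.

## 3 Lower Bounds for Truncated Conjugate Gradient

Let $\exp_m$ denote the $m$-fold iterate of the exponential function. In both theorems $F$ has rank $k+m$, so $m$ is the number of omitted CG iterations. The quantities $k,m,\delta,\kappa$ are fixed, and all implied constants may depend on them.

**Theorem 1.** *Let $k\ge2$ and $m\ge2$. There is a one-state MDP with $n=k+m+1$ actions and $\eta^*>0$ with the following property. Start from the logits*

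$$
\theta_j=-2\Gamma j+\xi_j\quad(0\le j<n),\qquad \xi\in[0,1]^n,
$$

*where $\Gamma$ is sufficiently large.*

*(a) For every $\xi$, the first $m$ updates of TRPO($k$) accept their first trial. They leave the optimal action with probability at most $1/\exp_{m+1}(\Gamma/10)$. The next line search rejects at least $\exp_m(\Gamma/10)$ trials.*

*(b) For all $\xi$ outside a set whose volume tends to zero as $\Gamma\to\infty$, the return stays below $\eta^*/100$ for at least $\exp_{m-1}(\Gamma/10)$ updates.*

*(c) For every $\xi$, TRPO($k+m$) reaches return $0.99\,\eta^*$ within $O(\Gamma)$ updates and $O(\Gamma^2)$ trials.*

For example, with ten CG iterations and twenty actions, the number of updates is at least an eightfold exponential in the size of the initial logits. With one state we have $L_\pi=\eta$, so every one of these updates strictly improves the return.

With three states, the algorithm reaches the bad region by itself.

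**Theorem 2.** *Let $k\ge3$ and $m\ge2$. There is a constant $c>0$ and, for every $\gamma$ sufficiently close to 1, a three-state MDP with the following property. It has at most $k+m$ actions per state, a uniform initial state distribution, and $\eta^*=1/3$. Start from the uniform policy and put $G=c/\sqrt{1-\gamma}$.*

*(a) The first $m+1$ updates of TRPO($k$) accept their first trial. They leave the optimal action of one state with probability at most $1/\exp_{m+1}(G)$. The next line search rejects at least $\exp_m(G)$ trials.*

*(b) Along a sequence of discounts $\gamma\to1$, the return stays below $\eta^*/100$ for at least $\exp_{m-1}(G)$ updates.*

*(c) TRPO($k+m$) reaches return $0.99\,\eta^*$ in two updates.*

Since $m$ is arbitrary, Theorem 2 rules out every elementary bound on the iteration complexity of TRPO(10). The proofs are in the appendix.

## 4 Construction of the Instances

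Let $h=k$ for Theorem 1 and $h=k-1$ for Theorem 2, so that $h\ge2$. Put

$$
n=h+m+1,\qquad K=4(h+1),\qquad \zeta=K^{-n}.
$$

Both instances have a *main state* with $n$ actions:

- an optimal action $\star$ with reward $1$;
- a *decoy* $\diamond$ with reward $0$;
- actions $b_1,\dots,b_{n-2}$ with rewards $r_{b_i}=-K^{-i}$.

We write $p$ for the policy at this state. Number the actions $j=0,\dots,n-1$ in the order

$$
\diamond,\quad b_{h-1},\dots,b_1,\quad b_h,b_{h+1},\dots,b_{n-2},\quad\star.\tag{2}
$$

Each instance also has a scalar parameter $\omega\in[-1,2]$, which we vary in the proof of part (b). Asymptotic notation refers to $\Gamma\to\infty$ and is uniform in $\omega$, $\xi$, and the update number.

### 4.1 One State

The main state is the only state. We have $F=\operatorname{diag}p-pp^\top$, and we may take $Q=r$, because constants lie in the kernel of $F$. Put $\bar\delta=\delta$ and $\omega=\xi_0$, now allowing $\xi_0$ to range over $[-1,2]$.

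### 4.2 Three States

Add a *clock state* and an absorbing state with one action and zero reward.

The clock has two actions, with rewards $0$ and $-\zeta$. Both stay at the clock with probability $(1-\zeta/10)/\gamma$ and otherwise lead to the absorbing state. Let $z$ be the difference of their logits, so that the worse action has probability $q=1/(1+e^z)$. The value of the clock is $-10q$.

At the main state, action $a$ leads to the clock with probability $P_a/\gamma$ and otherwise to the absorbing state. Here $P_a=(r_a+1+j/n)/5$, where $j$ is the position of $a$ in (2). Thus

$$
Q_a=r_a-10qP_a .
$$

This equals $-1-j/n$ at the uniform policy and tends to $r_a$ as $q\to0$.

The main state has $\rho_\pi=1/3$. The clock has $\nu$ times that visitation frequency, where $\nu=(10/\zeta)(1+\sum_ap_aP_a)$. Divide $F$ and $\overline D_{\rm KL}$ by $(1-\gamma)/3$, and replace $\delta$ by $\bar\delta=3\delta/(1-\gamma)$. This leaves the algorithm unchanged. The main block of $F$ is now $\operatorname{diag}p-pp^\top$, and the clock block has the single nonzero eigenvalue $2\nu q(1-q)$. The discount enters only through $\bar\delta$.

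At the uniform policy, $F$ has at most two distinct nonzero eigenvalues, so the first direction is the natural gradient. The first trial has length $\beta_0=c_0\sqrt{\bar\delta}$ for a constant $c_0>0$. It increases $L$, and its rescaled divergence is $O(\beta_0)$, so it is accepted when $\gamma$ is close to 1. Afterwards $z=\zeta\beta_0$, and consecutive logits in (2) differ by $\beta_0/n\ge2z$.

We parameterize $\gamma$ by $\Gamma$ and $\omega$ through the equation

$$
\zeta\beta_0=e^{\omega+1}\Gamma .
$$

Then $\Gamma=\Theta((1-\gamma)^{-1/2})$. We choose $c$ in Theorem 2 so that $G\le\Gamma/10$.

In both instances,

$$
\delta\le\bar\delta=O(\Gamma^2),\qquad \eta(\pi)\le p_\star\,\eta^*,\tag{3}
$$

and the change in $L$ is a positive multiple of

$$
\sum_a(p'_a-p_a)(Q_a-Q_\diamond)+\nu\zeta(q-q').\tag{4}
$$

Primes denote values at a trial. We treat the two instances together. For the one-state instance, all references to the clock are to be omitted.

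## 5 The Truncated Search Direction

Define the *depth* of an action by $u_a=\theta_\diamond-\theta_a$, and call $z$ the depth of the clock. Suppose the decoy is the most likely action. List the $h+1$ most likely actions in decreasing order of probability as $a_0=\diamond,a_1,\dots,a_h$. These form the *head*, and the remaining actions form the *tail*. Let

$$
\mu_j=\frac{r_{a_0}+\dots+r_{a_j}}{j+1}.
$$

Sort the depths of the head actions and the clock as $0=\ell_0\le\ell_1\le\dots\le\ell_k$, and write $u=\ell_1$. We call $\theta$ *separated* if:

- consecutive $\ell_i$ differ by at least $\Gamma$;
- $\ell_k$ is the depth of $a_h$; and
- every tail action has depth at least $\ell_k+\Gamma$.

The *pattern* of a separated point records which action, or the clock, has each depth $\ell_i$.

**Lemma 1.** *On the separated points with a given pattern,*

$$
\begin{aligned}
x_a&=r_a-\mu_h+\epsilon &&\text{for } a\text{ in the head},\\
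x_a&=\frac{p_a}{p_{a_h}}\Big(\frac h{h+1}(r_a-\mu_{h-1})+\epsilon\Big)&&\text{for } a\text{ in the tail},\\
\log\beta&=\tfrac12u+\tfrac12\log\bar\delta+\text{const}+\epsilon.
\end{aligned}
$$

*Moving along $x$ increases $z$ at rate $\zeta+\epsilon$. Each $\epsilon$ denotes a smooth function of $\theta$ which, together with its gradient, is $O(e^{-\Gamma})$.*

The lemma explains the lower bounds as follows.

- The step length is exponential in the smallest positive depth. While the decoy is the best action in the head, the full step is accepted, and all depths become exponentially larger.
- The worst head action drops to the bottom, and the most likely tail action takes its place.
- Tail actions are compared with $\mu_{h-1}$, an *unweighted* mean, which lies below the policy's expected reward. Slightly bad tail actions therefore have their logits raised. They rise faster than $\star$ because they are more likely, so $\star$ stays at the back of the queue.
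- When $\star$ finally enters the head, its depth has been exponentiated $m$ times. The line search must now choose from a geometric sequence of step lengths, and it rarely finds one that removes nearly all of this depth.

## 6 Connections with Prior Work

The natural policy gradient (Kakade, 2002) converges on tabular MDPs at a rate polynomial in the horizon and independent of the number of states (Agarwal et al., 2021). Shani et al. (2020) and Liu et al. (2019) prove global convergence for mirror descent forms of TRPO. These analyses solve the update exactly, or assume or arrange that its error is small. They do not cover a fixed CG budget, and Theorem 2 shows that no comparable guarantee exists for one.

The closest lower bounds concern the ordinary softmax policy gradient with a constant step size. Mei et al. (2020) show that, even with one state, escaping a suboptimal corner can take time inversely proportional to the initial probability of the best action. This is a single exponential in the initial logits. Li et al. (2023) start from the uniform policy and a uniform state distribution, and prove a lower bound of $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ divided by the step size. Theorems 1 and 2 have these two kinds of initial conditions, respectively, and give towers of arbitrary height for TRPO. We know of no earlier non-elementary lower bound for a policy gradient method.

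Lazić et al. (2021) show that KL-constrained updates can fail to converge on bandit problems. Their subproblem is solved exactly, and the failure comes from noisy advantages. Here there is no noise, and solving the linear system exactly removes the failure.

Our proofs borrow three classical ideas. The spectrum of a diagonal matrix plus a rank-one term is given by a secular equation (Golub, 1973). CG deals with widely separated large eigenvalues at a cost of about one iteration each (Axelsson & Lindskog, 1986). The proof of part (b) is a simple form of parameter exclusion from one-dimensional dynamics (Jakobson, 1981; Benedicks & Carleson, 1985).

## 7 Discussion

We showed that truncating CG can change the running time of TRPO from two updates to a tower of exponentials, although every update improves the surrogate and respects the trust region. Truncation hides the best action, and the KL divergence places almost no limit on how far an unlikely action can be pushed down.

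The results have several limits. They are asymptotic statements in exact arithmetic, and we have not estimated how large $\Gamma$ must be. They concern the undamped system in the original paper, whereas many implementations add a multiple of the identity to $F$. The count of updates in part (b) relies on geometric backtracking, although the collapse of probability in part (a) occurs before any backtracking. We have not proved a general upper bound, and our mechanism does not apply when $k=1$.

For tabular policies the remedy is simple. Preconditioning CG by $\operatorname{diag}(\rho_\pi(s)\pi(a|s))$ makes its first direction the advantage function. It would be useful to know whether a cheap preconditioner gives similar protection to neural network policies.

## A Proof of the Formula for the Search Direction

We show that (1) depends analytically on certain ratios of probabilities, and then evaluate it where those ratios vanish.

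*Proof of Lemma 1.* Fix one of the finitely many patterns, and introduce the variables

$$
\varepsilon_i=e^{-(\ell_i-\ell_{i-1})}\quad(1\le i\le k),\qquad \varepsilon_a=e^{-(u_a-\ell_k)}=\frac{p_a}{p_{a_h}}\quad(a\text{ in the tail}).
$$

All are at most $e^{-\Gamma}$. Call a function *regular* if it extends to a real-analytic function of $\varepsilon$ near $0$. Call it *small* if it also vanishes at $0$. By the chain rule, a small function and its $\theta$-gradient are $O(e^{-\Gamma})$.

The quantities $p,q,\nu,Q$ are regular. At $\varepsilon=0$, the vector $p$ is concentrated on $\diamond$, and $Q_a=r_a$.

**The leading eigenvectors.** Suppose that $\sum_ap_a/(p_a-\lambda)=0$, and let $v_a=p_a/(p_a-\lambda)$. Then $p_av_a=p_a+\lambda v_a$, so $p^\top v=1$ and $Fv=\lambda v$.

For $1\le j\le h$, substitute $\lambda=\sigma p_{a_j}$. The equation is analytic in $(\sigma,\varepsilon)$ near $(1+1/j,0)$. At $\varepsilon=0$ it reads $j+1/(1-\sigma)=0$, which has the simple root $\sigma=1+1/j$. The implicit function theorem gives a regular solution $\sigma$. The corresponding eigenvector is regular, and its value at $0$ is

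$$
(\underbrace{1,\dots,1}_{j},\,-j,\,0,\dots,0).\tag{5}
$$

The clock contributes the eigenvector $(1,-1)$ in its own block.

We thus have $k$ eigenpairs $(\lambda_i,v_i)$, where $\lambda_i$ is $e^{-\ell_i}$ times a regular function that is positive at $0$. The ratio $\lambda_j/\lambda_i$ is small for $i<j$, and the $v_i$ are orthogonal.

The coefficients $c_i=\langle Q,v_i\rangle/\|v_i\|_2^2$ are regular and nonzero at $0$. For the clock, the coefficient is $\zeta/2$. For (5), its numerator is $\sum_{i<j}r_{a_i}-jr_{a_j}$. The nonzero rewards have absolute values that are distinct powers of $K>2h$, so the largest one in this sum cannot be cancelled.

**The remaining spectrum.** Let $\Pi$ be the orthogonal projection onto the complement of $v_1,\dots,v_k$. It is regular. We claim that $M=F\Pi/\lambda_k$ is small.

The clock block of $M$ is zero. For a tail action $a$ and any vector $y$,

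$$
(My)_a=\frac{p_a}{\lambda_k}\Big((\Pi y)_a-\sum_{a'}p_{a'}(\Pi y)_{a'}\Big),\tag{6}
$$

so the tail rows are small. In the main block, $My$ is orthogonal to the constant vector and to the $h$ eigenvectors found above. At $\varepsilon=0$, these $h+1$ vectors restrict to a basis on the head. The head rows of $M$ are therefore regular linear combinations of the tail rows, which proves the claim.

**The minimizer.** The polynomials

$$
\phi_i(\lambda)=\frac{\lambda}{\lambda_i}\prod_{l\ne i}\frac{\lambda-\lambda_l}{\lambda_i-\lambda_l},\qquad 1\le i\le k,
$$

span the polynomials of degree at most $k$ that vanish at zero. Hence $x=\sum_iy_i\phi_i(F)Q$ for some coefficients $y_i$. We have

$$
\phi_i(F)Q=c_iv_i+ME_iQ,\qquad E_i=\frac{\lambda_k}{\lambda_i}\prod_{l\ne i}\frac{\lambda_kM-\lambda_lI}{\lambda_i-\lambda_l}.
$$

Dividing the numerator and denominator of each factor by $\max(\lambda_i,\lambda_l)$ shows that $E_i$ is regular. At $\varepsilon=0$ we have $E_k=I$, and $E_i=0$ for $i<k$.

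The normal equations for (1) are

$$
\lambda_ic_i^2\|v_i\|_2^2\,(y_i-1)+\lambda_k\langle M^2E_iQ,\;x-Q\rangle=0 .
$$

After division by $\lambda_ic_i^2\|v_i\|_2^2$, they take the form $(I+\text{small})\,y=\mathbf 1+\text{small}$. So each $y_i-1$ is small, and

$$
x=\sum_ic_iv_i+\text{small}.
$$

The vectors (5) form an orthogonal basis of the zero-sum vectors supported on the head. This gives the formulas for the head and the clock.

For a tail action $a$, consider $\lambda_kx_a/p_a$. Each eigenvector of the main block contributes $y_ic_i\lambda_k/(p_a-\lambda_i)$. This is regular, and its value at $0$ is $-c_k$ for $i=k$ and zero otherwise. By (6), the terms involving $M$ contribute a regular function whose value at $0$ is $r_a-\mu_h$. Since $c_k(0)=\mu_{h-1}-\mu_h$, the total at $0$ is $r_a-\mu_{h-1}$. Combining this with $\lambda_k=p_{a_h}(1+1/h+\text{small})$ gives the tail formula.

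Finally,

$$
x^\top Fx=\sum_i\lambda_iy_i^2c_i^2\|v_i\|_2^2+\lambda_k\,x^\top Mx .
$$

This is $e^{-u}$ times a regular function that is positive at $0$, which gives the formula for $\beta$. ∎

## B Proof of the Collapse

We follow the algorithm through $m$ updates, each of which discards one action $b_t$. We then describe the line searches that come afterwards. Throughout, $\bar x$ denotes the value of $x$ at $\varepsilon=0$, which vanishes on the tail, and $\|\cdot\|$ is the maximum norm.

**Lemma 2.** *Let $\theta$ be separated. A trial satisfies the KL constraint if all of its depths, other than the decoy's, are at least $\Gamma$. A trial with $u'_\star\le-\Gamma^3$ violates the constraint.*

*Proof.* We have

$$
D_{\rm KL}(p\,\|\,p')=\log\frac{p_\diamond}{p'_\diamond}+\tau\sum_ap_a(x_\diamond-x_a).
$$

In the first case, this is at most $ne^{-\Gamma}+O(\beta e^{-u})$, which is $o(\bar\delta)$ by Lemma 1. The same estimate applies to the clock, whose weight $\nu$ is bounded.

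In the second case,

$$
D_{\rm KL}(p\,\|\,p')\ge p_\diamond\log(1/p'_\diamond)-\log n\ge\Gamma^3/2-\log n,
$$

which exceeds $\bar\delta$ by (3). ∎

For $1\le t\le m+1$, say that $\theta$ is in *stage $t$* if the following conditions hold.

- The logits decrease by at least $\Gamma$ at each place in the list
$$
\diamond,\quad b_{t+h-2},\dots,b_t,\quad b_{t+h-1},\dots,b_{n-2},\quad\star .
$$
The third group is empty when $t=m+1$.
- The logits of $b_1,\dots,b_{t-1}$ are at least $\Gamma$ below that of $\star$.
- $\Gamma\le z\le u_{b_{t+h-2}}-\Gamma$.
- $\|\theta\|=O(u)$.Such a point is separated. The one-state instance starts in stage 1, and the three-state instance reaches stage 1 after one update.

**Lemma 3.** *In stage $t\le m$, the first trial is accepted. It lies in stage $t+1$ and has $u'=\Theta(\beta)=\Omega(e^{u/2})$.*

*Proof.* Lemma 1 gives $\beta=\Omega(e^{u/2})$. Thus $\|\theta\|=o(\beta)$ and

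$$
\theta'=\beta\,(\bar x+o(1)).\tag{7}
$$

The head consists of $\diamond$ and $b_t,\dots,b_{t+h-1}$. Put $\bar\mu=-\mu_h$, so that

$$
\frac{K^{-t}}{h+1}\le\bar\mu\le\frac{2K^{-t}}{h+1}.
$$

Since $K=4(h+1)$ and $h\ge2$,

$$
\bar x_\diamond=\bar\mu,\qquad \bar x_{b_i}=\bar\mu-K^{-i}\ge\tfrac34\bar\mu\quad(t<i\le t+h-1),\qquad \bar x_{b_t}<0.\tag{8}
$$

The new order is therefore $\diamond,b_{t+h-1},\dots,b_{t+1}$, then the old tail, and then $b_t$, with gaps $\Theta(\beta)$. Because $\zeta<K^{-(n-2)}$, the clock's new depth lies strictly between those of $\diamond$ and $b_{t+h-1}$, again with gaps $\Theta(\beta)$. Hence $u'=\Theta(\beta)$ and $\|\theta'\|=O(u')$.

Next we check the order within the old tail. Since $h\ge2$, the action $b_t$ is among the $h$ most likely, so $\mu_{h-1}\le-K^{-t}/h$. Each action $a\in\{b_{t+h},\dots,b_{n-2},\star\}$ thus has $r_a>\mu_{h-1}$, and Lemma 1 gives $x_a=\Omega(p_a/p_{a_h})$. Any action $a'$ whose logit is at least $\Gamma$ lower has $|x_{a'}|=O(e^{-\Gamma}p_a/p_{a_h})$. So $x_a>x_{a'}$, and none of the required gaps shrinks. The trial is in stage $t+1$.

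By Lemma 2, the trial satisfies the constraint. Every depth other than the decoy's increases by $\Theta(\beta)$, so $q'<q$ and $p'_a=o(p_a)$ for $a\ne\diamond$. Thus (4) is at least $p_{a_1}(|r_{a_1}|-o(1))>0$, and the trial is accepted. ∎

Let $Y_t=\exp_t(\Gamma/10)$, and let $u^{(t)}$ be the value of $u$ in stage $t$. From $u^{(1)}\ge\Gamma$ and Lemma 3, induction gives $u^{(t+1)}\ge Y_t^4$ for $1\le t\le m$. Let $D$ be the depth of $\star$ in stage $m+1$. Then $D\ge u^{(m+1)}$, so

$$
D\ge Y_m^4,\qquad \log D\ge Y_{m-1}^4/3.\tag{9}
$$

Call the point in stage $m+1$ *recovery iterate 0*, and number the later iterates accordingly. Its head consists of $\diamond$, $\star$, and the *survivors* $b_{m+1},\dots,b_{m+h-1}$. Call the depths of the decoy, the survivors, and the clock the *markers*. A point is *clear* if $u_\star$ is positive and differs from every marker by at least $\Gamma^3$.

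**Lemma 4.** *Recovery iterate 0 has $u=\Theta(D)$, and its $u_\star$ exceeds every marker by $\Theta(D)$. If recovery iterates $0,\dots,i$ are clear, then iterate $i$ is separated, and its head has the same members as that of iterate 0. Moreover:*

*(i) Along $x$, the depth $u_\star$ decreases at rate $1+o(1)$, and no marker decreases.*

*(ii) Every trial with $\tau\ge\Gamma$ and $u'_\star\ge\Gamma^3$ passes both tests of the line search.*

*Proof.* By (7) and (8), at iterate 0 the logits satisfy

$$
\theta_\diamond=(1+o(1))D,\qquad \theta_b\ge(3/4-o(1))D\ \text{ for survivors},\qquad \theta_a\le o(D)\ \text{ for the tail}.
$$

The markers differ pairwise by $\Theta(D)$. This proves the first sentence.

Proceed by induction. Lemma 1 gives (i). It also shows that larger markers increase faster, so their gaps do not shrink. By (i), the total length of the recovery steps is at most $(1+o(1))D$ as long as $u_\star>0$.

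For this head, $\mu_h\le1/3$. A survivor's logit therefore decreases at rate at most $1/3+1/K+o(1)\le5/12+o(1)$, and it stays above $(1/3-o(1))D$. Tail logits move at rate $o(1)$, so they stay below $o(D)$. The logit of $\star$ rises at rate at least $2/3-o(1)$, so it keeps its lead of $\Gamma$ over the tail. The clock remains shallower than every survivor. Hence the next iterate, if clear, is separated with the same head members.

For (ii), the constraint holds by Lemma 2. Since $\tau\ge\Gamma$, we have $p_\star=o(p'_\star)$, while $q$ and the survivors' probabilities decrease. Tail actions have $p'_a=o(p'_\star)$. Every action other than $\star$ and $\diamond$ has $-1\le Q_a-Q_\diamond<0$. So (4) is at least $(1-o(1))p'_\star>0$. ∎

*Proof of part (a) of both theorems.* Lemma 3 gives the accepted first trials, and (9) gives $p_\star\le e^{-D}\le1/Y_{m+1}$.

At recovery iterate 0, we have $\beta=e^{\Omega(D)}$. Every trial with $\tau\ge3D$ has $u'_\star\le-D$ and is rejected by Lemma 2. There are $\Omega(D)$ such trials, and this exceeds $Y_m$. ∎

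## C Proof of the Lower Bound on the Number of Updates

Recovery can end quickly only if some trial places $u_\star$ unusually close to a marker. We show that the trials depend so sensitively on $\omega$ that this happens for few parameter values.

A dot denotes differentiation with respect to $\omega$, with the patterns and the numbers of rejected trials held fixed. In stage 1,

$$
|\dot u|\ge1,\qquad \|\dot\theta\|\le(3/\zeta)\,|\dot u|,\qquad \frac{d}{d\omega}\log\bar\delta=o(|\dot u|).\tag{10}
$$

Indeed, in the one-state instance $\dot u=\|\dot\theta\|=1$ and $\bar\delta$ is constant. In the three-state instance $\dot\theta=\theta$, $\dot u=z\ge\Gamma$, $\|\theta\|\le z/\zeta$, and $d\log\bar\delta/d\omega=2$.

**Lemma 5.** *Suppose (10) holds at an iterate covered by Lemma 3 or Lemma 4. Then any trial with $\tau=\kappa^j\beta\ge\Gamma$ satisfies*

$$
\dot\theta'=\tfrac12\,\tau\,\dot u\,(\bar x+o(1)).\tag{11}
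$$

*If this trial is the next iterate and is also covered by one of those lemmas, then (10) holds there, and $|\dot u'|=\Theta(\tau|\dot u|)$.*

*Proof.* Differentiating $\theta'=\theta+\tau x$ gives

$$
\dot\theta'=\dot\theta+\tau\Big(x\,\frac{d\log\beta}{d\omega}+\dot x\Big).
$$

By Lemma 1 and (10), we have $d\log\beta/d\omega=(\frac12+o(1))\dot u$, $\dot x=o(|\dot u|)$, and $\dot\theta=o(\tau|\dot u|)$. This proves (11).

The smallest positive depth at the next iterate belongs to the clock or to a member of the current head. Its rate of change along $\bar x$ has absolute value between $\zeta$ and $1$. Since $\|\bar x\|\le2$, the remaining assertions follow. ∎

Set

$$
N=\lceil Y_{m-1}\rceil,\qquad \Lambda=e^{N^2},\qquad W_i=\Lambda^{2N-i}\quad(0\le i\le N).
$$

Then $\Gamma^3=o(W_N)$, and $W_0=o(D)$ by (9).

Call the update from recovery iterate $i-1$ *safe* if, for every $j\ge0$, the trial of length $\kappa^j\beta$ has $u'_\star$ at distance at least $W_i$ from each of that trial's markers. Let $\mathcal G_i$ be the set of $\omega\in[0,1]$ for which the first $i$ recovery updates are safe. These are Borel sets, and $\mathcal G_0=[0,1]$.

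For $\omega\in\mathcal G_i$, each of these updates accepts its first trial with $u'_\star>0$. To see this, note that all earlier trials have $u'_\star\le-W_N$ and are rejected by Lemma 2. The trial in question either has length $\beta$ or follows a trial of length at least $W_N$. Its length is thus at least $\Gamma$, and Lemma 4(ii) applies. It follows by induction that iterates $0,\dots,i$ are clear, and that at iterate $i$ the depth $u_\star$ is at least $W_i$ away from every marker.

**Lemma 6.** *There is a constant $A$ such that, for $0\le i<N$, the set $\mathcal G_i\setminus\mathcal G_{i+1}$ has measure $O(A^{2(m+N)}/\Lambda)$.*

*Proof.* Fix $\omega_0\in\mathcal G_i$. Let $\theta^0,\dots,\theta^T$ be the iterates from stage 1 to recovery iterate $i$, where $T=m+i$. At $\omega_0$, let the step lengths be $\tau_1,\dots,\tau_T$, and put

$$
R_j=|\dot u(\theta^0)|\,\tau_1\cdots\tau_j .
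$$

Let $I\subset[-1,2]$ be the open interval with center $\omega_0$ and radius $1/(A^{T+1}R_T)$.

**The run is stable on $I$.** For sufficiently large $A$, we claim the following for every $j\le T$. Throughout $I$, the first $j$ line searches reject the same numbers of trials as at $\omega_0$, condition (10) holds at $\theta^j$, and

$$
|\dot u(\theta^j)|\ge A^{-j-1}R_j,\qquad \|\dot\theta^j\|\le A^{j+1}R_j.\tag{12}
$$

The case $j=0$ follows from the formulas after (10). Suppose the claim holds up to some $j\le T$. By (12), $\theta^j$ differs from its value at $\omega_0$ by at most 1. If it is a recovery iterate, it therefore remains clear. In every case its pattern is constant on $I$, and by Lemma 1 its $\beta$ varies by at most a constant factor.

Now let $j<T$. Consider the trial accepted at $\omega_0$ and the trial just before it, if there is one. By (11), their derivatives on $I$ are $O(\tau_{j+1}A^{j+1}R_j)$. This is at most $A^{j+2}R_{j+1}$ for large $A$, so both trials move by at most 1.

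Before recovery, the first trial is always accepted. During recovery, these two trials stay on the same sides of all markers, with margins larger than $\Gamma^3$. Longer trials have still smaller $u'_\star$. By Lemmas 2 and 4, the same trial is accepted throughout $I$. Lemma 5 now gives (10) and (12) for $j+1$. The constants used do not depend on $j$ or $A$, which proves the claim.

**Few parameters in $I$ make the next update unsafe.** Fix a marker $w$ and a trial index $l$. Let $f(\omega)=u'_\star-w'$ at the trial of length $\kappa^l\beta$ from $\theta^T$. By Lemma 1,

$$
f=\Delta+O(1)-\kappa^l\beta\,(\chi+o(1))\qquad\text{on } I,
$$

where $\chi\in[1,2]$ is a constant and $\Delta$ is the value of $u_\star-w$ at $\omega_0$. We know that $|\Delta|\ge W_i$.

If $\Delta<0$, then $|f|>W_{i+1}$ throughout $I$. If $\Delta>0$, then $|f|<W_{i+1}$ is possible somewhere on $I$ only when $\kappa^l\beta(\omega_0)=\Theta(\Delta)$. This leaves $O(1)$ values of $l$. For each of them, (11) and (12) give

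$$
|\dot f|=\Omega\big(W_i\,A^{-T-1}R_T\big)\qquad\text{throughout } I .
$$

So $f$ is monotone on $I$, and the set where $|f|<W_{i+1}$ has measure

$$
O\Big(\frac{W_{i+1}A^{T+1}}{W_iR_T}\Big)=O\big(A^{2T+2}/\Lambda\big)\,|I| .
$$

Summing over the boundedly many markers and indices gives the same bound for the measure of $I\cap(\mathcal G_i\setminus\mathcal G_{i+1})$.

**Covering.** Every compact subset of $\mathcal G_i\setminus\mathcal G_{i+1}$ has a finite cover by such intervals. In a minimal subcover, no point lies in three intervals, so the total length is at most 6. Since $T+1\le m+N$, the lemma follows by inner regularity of Lebesgue measure. ∎

*Proof of part (b) of both theorems.* By Lemma 6, the complement of $\mathcal G_N$ in $[0,1]$ has measure

$$
O\big(NA^{2(m+N)}e^{-N^2}\big)=o(1).
$$

For $\omega\in\mathcal G_N$, every iterate from stage 1 through recovery iterate $N$ has $p_\star\le e^{-\Gamma}$. By (3), its return is below $\eta^*/100$.

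For Theorem 1, the estimate is uniform in $\xi_1,\dots,\xi_{n-1}$, so Fubini's theorem gives the result. For Theorem 2, the initial uniform policy has negative return. Choosing one $\omega\in\mathcal G_N$ for each large integer $\Gamma$ gives the required sequence of discounts. ∎

## D Analysis of the Untruncated Algorithm

*Proof of part (c) of both theorems.* With $k+m$ iterations, $x$ equals $Q$ up to a constant in each state. Every trial tilts the policy exponentially toward larger action values, so every trial increases $L$.

In the one-state instance, the rewards lie in $[-1,1]$. Hoeffding's lemma gives $D_{\rm KL}(p\,\|\,p')\le\tau^2/2$. Also $x^\top Fx=\operatorname{Var}_p(r)\le1$, so $\beta\ge\sqrt{2\delta}$. Each accepted step therefore has length at least $\kappa\sqrt{2\delta}$, and $\star$ gains at least this much on every other logit. After $O(\Gamma)$ updates we have $p_\star\ge0.995$, which gives return at least $0.99\,\eta^*$. Until then, $p_\star$ is increasing, and

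$$
\operatorname{Var}_p(r)\ge p_\star(1-p_\star)\ge e^{-O(\Gamma)}.
$$

Thus $\beta\le e^{O(\Gamma)}$, and each line search uses $O(\Gamma)$ trials.

In the three-state instance, the first update is the one described in Section 4.2. After it, $\|\theta\|=O(\Gamma)$ and $Q_a=r_a+o(1)$. Moreover $x^\top Fx=O(e^{-\Gamma})$, so $\beta=\Omega(e^{\Gamma/2})$. A trial of length $\tau$ has rescaled divergence $O(\tau)$, while $\bar\delta=\Theta(\Gamma^2)$. The second accepted step therefore has length $\Omega(\Gamma^2)$. It yields $p_\star=1-o(1)$ and $q=o(1)$, and hence return $(1-o(1))\eta^*$. ∎
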